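# An Instance-Wise Lower Bound for Reduction-Free Quadratic Programming Methods with Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound that holds for each convex quadratic program (QP) separately. It concerns deterministic *reduction-free* methods, which combine matrix–vector products with arbitrary nonlinear coordinatewise operations but compute no inner products or norms. Fix weighted norms and the associated step-size condition. Suppose that on all solvable QPs meeting this condition, an $N$-iteration method either has KKT residual at most $B/(N+1)$ times the initial distance to a solution, or increases that distance by a factor of at most $B$. We show that on every such QP, from every starting point, the method moves at most $11B(N+1)$ times the initial residual. Halving the distance to the solution set from all nearby starting points therefore takes $\Omega(1/(B\alpha))$ iterations, where $\alpha$ is the sharpness constant of the given QP. With its weights held fixed, the restarted reflected Halpern PDHG scheme of cuPDQPx matches this bound within a factor $O(B)$. Neither the guarantee nor the absence of reductions can be dropped. Adaptive weight changes and Krylov-type acceleration lie outside the model.

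## 1 Introduction

Large convex quadratic programs (QPs) are increasingly solved on GPUs by first-order methods that never factorize a matrix. The available solvers differ mainly in how they treat the quadratic term. PDQP [2] takes gradient steps with momentum, PDHCG [3] runs inner iterations, HPR-QP [4] splits a dual problem, and OSQP-LF [5] linearizes ADMM.

Lu, Peng and Yang [1] recently added cuPDQPx to this list. It applies primal–dual hybrid gradient (PDHG) [6] to a saddle-point problem with one auxiliary vector, and accelerates it by restarted reflected Halpern iteration [7]. Between checks, an iteration uses one product with $[A;Q]$, one product with $A^\top$, and coordinatewise operations. It uses no *global reduction*, meaning no inner product, norm or other aggregate over all coordinates. For fixed step sizes, [1] proves an $O(1/k)$ residual bound and an $O(\alpha^{-1}\log(1/\varepsilon))$ complexity bound, where the sharpness constant $\alpha$ depends on the instance.

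The constant $\alpha$ comes from one particular splitting. Another method, with more auxiliary vectors, momentum or nonlinear coordinatewise rules, might keep the worst-case guarantee and be much faster on some QPs. Existing lower bounds do not exclude this, because they only exhibit specially built hard instances.

In this paper, we exclude it for deterministic reduction-free methods. We call such a method *$B$-safe* if, in fixed weighted norms, it has an $O(1/k)$ residual guarantee or a bounded-distance guarantee with constant $B$. Our contributions are the following.

1. **A displacement bound on every instance.** A $B$-safe method moves at most $11B(N+1)$ times its initial residual in $N$ iterations (Theorem 2). The QP must satisfy the step-size condition. It may have any dimension, any bounds and any degeneracy.

2. **Optimality of the restart window.** If a $B$-safe method halves the distance to the solutions of a given QP in $N$ iterations, from all starting points within a given radius, then one window of [1] does so in $\lceil 88B(N+1)\rceil$ steps (Theorem 3). A related comparison holds from each individual starting point (Theorem 4).

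3. **Methods without an auxiliary variable.** The sharpness constant of the splitting in [1] also limits reduction-free methods that work on the original primal–dual pair and have an $O(1/k)$ KKT guarantee (Theorem 6).

4. **Weights and preconditioning.** Tuning a fixed quadratic weight improves the local sharpness constant by at most $\sqrt2$ over an explicit choice. For nonsingular equality-constrained QPs, we determine the best constant over all weights up to an absolute factor (Proposition 7). We also give a three-variable QP that is hard for safe methods under every diagonal preconditioner (Proposition 8).

The lower bounds concern reduction of the error by a constant factor. They do not include the factor $\log(1/\varepsilon)$.

### 1.1 Problem formulation and notation

We study
$$
\min_x\ \tfrac12x^\top(Q+\Lambda)x+c^\top x\quad\text{s.t.}\quad Ax\in S,\quad x\in X, \tag{1}
$$
where $X\subseteq\mathbb R^n$ and $S\subseteq\mathbb R^m$ are nonempty closed boxes, $Q\succeq0$, and $\Lambda\succeq0$ is diagonal. We fix one of three families: general QPs ($\Lambda=0$), diagonal QPs ($Q=0$), or linear programs ($Q=\Lambda=0$). The first two correspond to the two schemes of [1].

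Fix $\tau,\beta,\sigma>0$. Let $\mathcal C$ consist of all members of the family, in all dimensions, that have a KKT point and satisfy the step-size condition
$$
\|\tau\beta Q+\tau\sigma A^\top A\|_2\le1. \tag{2}
$$
For $z=(x,w,y)$, with auxiliary vector $w\in\mathbb R^n$, define
$$
\|z\|^2=\frac{\|x\|_2^2}{\tau}+\frac{\|w\|_Q^2}{\beta}+\frac{\|y\|_2^2}{\sigma},\qquad
\operatorname{res}(z)^2=\min_{g,h}\ \tau\|g\|_2^2+\beta\|w-x\|_Q^2+\sigma\|h\|_2^2. \tag{3}
$$
The minimum is over $g\in c+\Lambda x+Qw-A^\top y+\mathcal N_X(x)$ and $h=Ax-s$ with $-y\in\mathcal N_S(s)$, where $\mathcal N$ denotes the normal cone. It is $+\infty$ if no such pair exists. For $w=x$, this is a weighted KKT residual of (1).

Let $\mathcal Z^*$ be the set of points $(x,x,y)$ with $(x,y)$ a KKT pair, and let $\operatorname{dist}(z)=\min_{z^\star\in\mathcal Z^*}\|z-z^\star\|$. The numbers $\tau,\beta,\sigma$ are the step sizes of PDHG. For a competing method, they only specify the norms and the class in its guarantee.

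Except in Sections 3.4 and 4, we rescale variables and rows so that $\tau=\sigma=1$. For the analysis, write $Q=R^\top R$ with $R$ of full row rank, so that $R$ has no rows if $Q=0$. Set
$$
v=(\beta^{-1/2}Rw,\ y),\qquad K=\begin{pmatrix}\beta^{1/2}R\\-A\end{pmatrix},
$$
and identify $z$ with $(x,v)$. Then $\|z\|$ is the Euclidean norm and (2) reads $\|K\|_2\le1$. Moreover, $\operatorname{res}(z)$ is the least norm of an element of
$$
F(x,v)=\big(\partial f(x)+K^\top v,\ \ \partial\psi(v)-Kx\big), \tag{4}
$$
where
$$
f(x)=\tfrac12x^\top\Lambda x+c^\top x+\iota_X(x),\qquad
\psi(v_1,y)=\tfrac\beta2\|v_1\|^2+\sup_{s\in S}(-y^\top s).
$$
The operator $F$ is maximal monotone, and its zero set is $\mathcal Z^*$.

### 1.2 Lower bounds for QP: challenges and existing approaches

The usual oracle argument hides the solution in more dimensions than the method can explore. It says nothing about a prescribed QP, since a method could simply store that QP's solution. A lower bound for a prescribed QP must use the method's obligations on *other* instances.

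We build such an instance by joining $O(N)$ copies of the given QP in a chain. Additional variables and multipliers carry the residual of the starting point to the ends of the chain. The starting point thereby becomes part of an exact solution, at a cost per copy of $O(N)$ times its residual. The worst-case guarantee forces the middle copies to stay near this solution. Without reductions, those copies behave for $N$ iterations exactly as the original QP does.

### 1.3 Related literature

**Worst-case lower bounds.** Nemirovsky [8] and Ouyang and Xu [9] give sublinear lower bounds for linear equations and bilinear problems. Linear-rate lower bounds appear in [10] for LP, in [2] for QP, and in [11, 12] for affinely constrained problems. These results allow inner products, and the linear-rate bounds include the factor $\log(1/\varepsilon)$. They hold on constructed instances whose dimension grows with the iteration count. Our result restricts the methods and covers every instance.

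**Converse results for a given iteration.** Luke, Teboulle and Thao [13] show that metric subregularity is necessary for linear convergence of fixed-point iterations. Kang and Yang [14] construct regions in which a given averaged operator moves slowly. Both works measure an iteration by its own fixed-point residual. Here a single residual limits all safe methods.

**Polynomial methods.** For linear semi-iterative methods applied to linear equations, converse results follow from inequalities of Bernstein and Markov type; see Hanke [15]. Arjevani and Shamir [16] use polynomial approximation to bound oblivious first-order methods. Theorem 2 is an analogue of Bernstein's inequality for iterations with projections and other nonlinear operations.

**Distributed computing.** Our proof borrows two ideas. One is Angluin's argument [17] that anonymous processors cannot distinguish a network from a cover of it. The other is the use of a path to delay information, as in Scaman et al. [11].

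### 1.4 Paper organization

Section 2 defines the methods and proves the displacement bound. Section 3 derives the optimality results. Section 4 gives the three-variable example and shows that the hypotheses are needed. Section 5 concludes.

## 2 Reduction-Free Methods and the Displacement Bound

We first collect the upper bounds for one restart window. We then define the competing methods and prove the main inequality.

### 2.1 The restart window

In the coordinates $(x,v)$, both schemes of [1] use the step $T(x,v)=(x^+,v^+)$ given by
$$
x^+=\operatorname{prox}_f(x-K^\top v),\qquad v^+=\operatorname{prox}_\psi\big(v+K(2x^+-x)\big).
$$
The reflected Halpern iteration and the output of a window of length $k\ge1$ are
$$
z^{j+1}=\frac{j+1}{j+2}\,(2Tz^j-z^j)+\frac1{j+2}\,z^0,\qquad H_k(z^0)=Tz^{k-1}. \tag{5}
$$
Let $P=\begin{pmatrix}I&-K^\top\\-K&I\end{pmatrix}$, so that $0\preceq P\preceq2I$. We use three facts from [1, Sections 2 and 4]:

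- $P(z-Tz)\in F(Tz)$ for all $z$.
- $T$ is firmly nonexpansive in the seminorm $\|\cdot\|_P$.
- $\|z^j-Tz^j\|_P\le\|z^0-z^\star\|_P/(j+1)$ for all $z^\star\in\mathcal Z^*$.

The next proposition restates the guarantees in the norms (3). Part (c) uses an inequality of Lieder [18] with an approximate fixed point, in the spirit of Park and Ryu [19].

**Proposition 1.** *For every QP in $\mathcal C$, all $z^0,\bar z$ and all $z^\star\in\mathcal Z^*$:*

*(a) $\|H_k(z^0)-z^\star\|\le2\|z^0-z^\star\|$.*

*(b) $\operatorname{res}(H_k(z^0))\le2\operatorname{dist}(z^0)/k$.*

*(c) $\operatorname{res}(H_k(z^0))\le2\operatorname{res}(\bar z)+2\|z^0-\bar z\|/(k-1)$ for $k\ge2$.*

*Proof.* We first show that
$$
\operatorname{res}(Tz)\le\sqrt2\,\|z-Tz\|_P,\qquad
\|z-Tz\|_P\le\sqrt2\operatorname{res}(z),\qquad
\|Tz-Tz'\|\le\sqrt2\,\|z-z'\|_P. \tag{6}
$$
The first inequality follows from $P^2\preceq2P$.

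For the second, let $(g,e)\in F(z)$. Then $x=\operatorname{prox}_f(x-K^\top v+g)$ and $v=\operatorname{prox}_\psi(v+Kx+e)$. Hence $\|x-x^+\|\le\|g\|$ and $\|v-v^+\|\le\|e\|+2\|g\|$. Monotonicity of $F$ gives
$$
\|z-Tz\|_P^2\le\langle(g,e),z-Tz\rangle\le(\|g\|+\|e\|)^2\le2\|(g,e)\|^2.
$$

For the third, let $\Delta$ denote differences between the two evaluations of $T$. Put
$$
p=\Delta x-K^\top\Delta v,\qquad q=2\Delta x^+-\Delta x,\qquad \gamma=\|\Delta v\|^2-\|K^\top\Delta v\|^2\ge0.
$$
Then $\|\Delta z\|_P^2=\|p\|^2+\gamma$. Firm nonexpansiveness of $\operatorname{prox}_f$ gives $\|\Delta x^+\|\le\|p\|$ and $\|q+K^\top\Delta v\|=\|2\Delta x^+-p\|\le\|p\|$. Therefore
$$
\|\Delta v^+\|^2\le\|\Delta v+Kq\|^2\le\|q+K^\top\Delta v\|^2+\gamma\le\|\Delta z\|_P^2,
$$
which completes (6).

Since $\|z^j-z^\star\|_P\le\|z^0-z^\star\|_P\le\sqrt2\|z^0-z^\star\|$, parts (a) and (b) follow from (6) and the cited residual bound.

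For (c), use the $P$-semi-inner product throughout. Let $d_j=z^j-Tz^j$ and $V_j=\langle d_j,z^j-z^0\rangle_P+j\|d_j\|_P^2$. By (5),
$$
z^{j+1}-z^j=-\frac{z^{j+1}-z^0}{j+1}-2d_j=-\frac{z^j-z^0+2(j+1)d_j}{j+2}.
$$
Firm nonexpansiveness of $I-T$ gives $\langle d_{j+1}-d_j,z^{j+1}-z^j\rangle_P\ge\|d_{j+1}-d_j\|_P^2$. Pairing $d_{j+1}$ with the first expression and $d_j$ with the second yields $V_{j+1}\le\frac{j+1}{j+2}V_j$. As $V_0=0$, every $V_j\le0$.

Let $\bar d=\bar z-T\bar z$ and $\ell=\|z^0-\bar z\|_P$. Induction in (5) gives $\|z^j-\bar z\|_P\le\ell+j\|\bar d\|_P$. From $V_j\le0$ and $\langle d_j-\bar d,z^j-\bar z\rangle_P\ge0$, we obtain
$$
j\|d_j\|_P^2\le\ell\|d_j\|_P+\|\bar d\|_P\big(\ell+j\|\bar d\|_P\big).
$$
Thus $\|d_j\|_P\le\|\bar d\|_P+\ell/j$. Take $j=k-1$ and apply (6). ∎

### 2.2 Safe reduction-free methods

A *reduction-free method* $\Phi$ with $N\ge1$ iterations keeps a state for each variable and each row. Variable $j$ starts with $(c_j,\Lambda_{jj},X_j,x_j^0,w_j^0)$, and row $i$ starts with $(S_i,y_i^0)$. Each iteration has two phases.

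1. Each variable computes from its state one row of a matrix $U$. Variable $j$ appends row $j$ of $QU$ to its state, and row $i$ appends row $i$ of $AU$.
2. Each row computes from its state one row of a matrix $V$. Variable $j$ appends row $j$ of $A^\top V$ to its state.

At the end, each variable and each row computes its entries of the output $\Phi(z^0)$ from its state.

The rules are arbitrary functions and may depend on the iteration number, $N$ and $\beta$. All variables use the same rules, all rows use the same rules, and the rules do not change from one QP to another. The matrices $U,V$ may have any fixed number of columns. The model thus allows unlimited auxiliary vectors, batched products, and coordinatewise step-size or active-set heuristics.

The method is *$B$-safe* if, for every QP in $\mathcal C$, every $z^0$ and every $z^\star\in\mathcal Z^*$,
$$
\min\Big\{(N+1)\operatorname{res}(\Phi(z^0)),\ \|\Phi(z^0)-z^\star\|\Big\}\le B\,\|z^0-z^\star\|. \tag{7}
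$$
Either guarantee alone is enough. In particular, a reduction-free method is safe if it is Fejér monotone in a metric uniformly equivalent to $\|\cdot\|$.

The window $H_k$ is reduction-free with $N=k+1$, the extra iteration computing $Qw^0$ and $A^\top y^0$. By Proposition 1, it meets the first bound in (7) with $B=6$ and the second with $B=2$. The proof of part (a) shows that every fixed restart schedule is also $2$-safe.

### 2.3 The displacement bound

The next theorem says that every approximate KKT point confines a safe method.

**Theorem 2.** *Let $\Phi$ be a $B$-safe reduction-free method with $N$ iterations. For every QP in $\mathcal C$ and all points $z^0,\bar z$,*
$$
\|\Phi(z^0)-\bar z\|\le5B\,\|z^0-\bar z\|+11B(N+1)\operatorname{res}(\bar z). \tag{8}
$$
*In particular,*
$$
\|\Phi(z^0)-z^0\|\le11B(N+1)\operatorname{res}(z^0). \tag{9}
$$

*Proof.* We may assume $\operatorname{res}(\bar z)<\infty$. Write $\bar z=(\bar x,\bar v)$ and $\Phi(z^0)=\hat z=(\hat x,\hat v)$. Choose $(g,e)\in F(\bar z)$ of norm $\operatorname{res}(\bar z)$. Put
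$$
\nu=N+1,\qquad J=3\nu-1,\qquad\theta=1/\sqrt2.
$$

**Step 1: the chain.** For a sequence of vectors $u_0,\dots,u_J$, define
$$
(Cu)_t=\tfrac12(u_t+u_{t-1}),\qquad(Du)_t=\tfrac12(u_t-u_{t-1}),\qquad1\le t\le J.
$$
The chain has *sites* $t=0,\dots,J$ and *links* $t=1,\dots,J$. Site $t$ holds a copy $x_t$ of $x$ and a free vector $\xi_t=(a_t,b_t)$, with one entry of $a_t$ per row of $R$ and one entry of $b_t$ per row of $A$. The chain QP is
$$
\begin{aligned}
\min\quad&\frac12\sum_{t=1}^J\big\|R(Cx)_t+\theta\beta^{-1/2}(Da)_t\big\|^2+\sum_{t=0}^J\Big(\frac12x_t^\top\Lambda x_t+c^\top x_t\Big)-\frac\theta2\,\bar v^\top(\xi_J-\xi_0)\\
\text{s.t.}\quad&A(Cx)_t-\theta(Db)_t\in S,\qquad\theta(Dx)_t=0\qquad(1\le t\le J),\\
&x_t\in X\quad(0<t<J),\qquad x_0=x_J=\bar x.
\end{aligned} \tag{10}
$$
The last line consists of variable bounds. This QP belongs to the same family as (1).

Primes refer to (10). Let $R'$ be the linear map inside the first sum, so that $Q'=R'^\top R'$. Let $y_t$ and $\eta_t$ be the multipliers of the two row blocks at link $t$, and let $v_t=(\beta^{-1/2}(R'w')_t,y_t)$. With primal blocks $(x,\xi)$ and dual blocks $(v,\eta)$, the stacked matrix is
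$$
K'=\begin{pmatrix}C\otimes K&\theta D\otimes I\\-\theta D\otimes I&0\end{pmatrix}.
$$
With the convention $v_0=v_{J+1}=\bar v$, the components of $F'$ are
$$
\begin{aligned}
x_t:&\quad\partial f(x_t)+\tfrac12K^\top(v_t+v_{t+1})-\tfrac\theta2(\eta_t-\eta_{t+1})&&(0<t<J),\\
\xi_t:&\quad\tfrac\theta2(v_t-v_{t+1})&&(0\le t\le J),\\
v_t:&\quad\partial\psi(v_t)-\tfrac12K(x_t+x_{t-1})-\tfrac\theta2(\xi_t-\xi_{t-1})&&(1\le t\le J),\\
\eta_t:&\quad\tfrac\theta2(x_t-x_{t-1})&&(1\le t\le J).
\end{aligned} \tag{11}
$$
For $t\in\{0,J\}$, the $x_t$-component is $\mathbb R^n$ if $x_t=\bar x$ and is empty otherwise.

**Step 2: the chain satisfies (2).** The parallelogram law gives
$$
\|Cx\|^2+\|Dx\|^2\le\|x\|^2,\qquad\|C^\top v\|^2+\|D^\top v\|^2=\|v\|^2.
$$
Since $\|K\|_2\le1$, the number $\langle v,(C\otimes K)x\rangle$ is bounded both by $\|v\|\|Cx\|$ and by $\|C^\top v\|\|x\|$. Using each bound once, together with $\theta^2=1/2$, we get
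$$
\begin{aligned}
2\langle(v,\eta),K'(x,\xi)\rangle
&\le\tfrac12\big(\|v\|^2+\|Cx\|^2+\|C^\top v\|^2+\|x\|^2\big)\\
&\qquad+\tfrac12\|D^\top v\|^2+\|\xi\|^2+\tfrac12\|Dx\|^2+\|\eta\|^2\\
&\le\|x\|^2+\|\xi\|^2+\|v\|^2+\|\eta\|^2.
\end{aligned}
$$
Hence $\|K'\|_2\le1$.

**Step 3: the chain has a nearby solution.** Define $z'^\star$ by
$$
x_t=\bar x,\qquad v_t=\bar v,\qquad\xi_t=\theta^{-1}(2t-J)\,e,\qquad\eta_t=\theta^{-1}(J+1-2t)\,g.
$$
Then $\frac\theta2(\xi_t-\xi_{t-1})=e$ and $\frac\theta2(\eta_t-\eta_{t+1})=g$. By (11), $0\in F'(z'^\star)$. Thus (10) belongs to $\mathcal C$.

Start the chain at the point $z'^0$ that places $x^0,w^0,y^0$ in every copy and zero in all other entries. At this point $v_t=v^0$ on every link. Both $\sum_{t=0}^J(2t-J)^2$ and $\sum_{t=1}^J(J+1-2t)^2$ are at most $(J+1)^3/3=9\nu^3$. Therefore
$$
\|z'^0-z'^\star\|^2\le3\nu\|z^0-\bar z\|^2+18\nu^3\operatorname{res}(\bar z)^2. \tag{12}
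$$

**Step 4: the middle copies reproduce the original run.** Compare the run of $\Phi$ on (10) with its run on (1). Call a site or link *regular* if two conditions hold:

- Its copied variables or rows have the same states as in the original run.
- Its added variables or rows have received only zeros. The added variables must also have zero cost.

We claim that after $k$ iterations, the sites $k+1,\dots,J-k-1$ and the links $k+1,\dots,J-k$ are regular. This holds for $k=0$.

Assume it for $k$. In the next iteration, all regular sites emit identical blocks, and the block emitted by $x_t$ is the matrix $U$ of the original run. Consider a link $t$ with $k+2\le t\le J-k-1$. Both adjacent sites are regular, so $C$ returns the common block and $D$ returns zero. The copied rows receive $AU$, the added rows receive zero, and the link stays regular. The block of $R'U'$ at this link is $RU$.

Now consider a site $t$ with $k+2\le t\le J-k-2$. Both adjacent links are of the kind just described. So $x_t$ receives $R^\top RU=QU$ and $\xi_t$ receives zero. In the second phase, these two links emit identical blocks. So $x_t$ receives $A^\top V$ and $\xi_t$ again receives zero. This proves the claim.

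Let $\hat z'$ be the output on the chain. Its $w$-entries belonging to $a_t$ agree on regular sites, so $D$ annihilates them. Taking $k=N$ therefore gives
$$
x_t=\hat x\quad\text{and}\quad v_t=\hat v\qquad\text{for }N+2\le t\le2N+1. \tag{13}
$$

**Step 5: applying the guarantee.** By (13),
$$
\|\hat z'-z'^\star\|^2\ge N\|\hat z-\bar z\|^2\ge\frac\nu2\|\hat z-\bar z\|^2.
$$
If $\operatorname{res}(\hat z')$ is finite, then $x_0=x_J=\bar x$. The second and fourth lines of (11) give
$$
\operatorname{res}(\hat z')^2\ge\frac18\Big(\sum_{t=1}^J\|x_t-x_{t-1}\|^2+\sum_{t=0}^J\|v_{t+1}-v_t\|^2\Big).
$$
The sequence $(x_t)$ goes from $\bar x$ to $\hat x$ and back in at most $3\nu$ steps. By Cauchy–Schwarz, the first sum is at least $4\|\hat x-\bar x\|^2/(3\nu)$. The same argument applies to $(v_t)$. Hence
$$
\nu^2\operatorname{res}(\hat z')^2\ge\frac\nu6\|\hat z-\bar z\|^2.
$$
Apply (7) to the chain. Whichever term attains the minimum, (12) yields
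$$
\|\hat z-\bar z\|^2\le18B^2\|z^0-\bar z\|^2+108B^2\nu^2\operatorname{res}(\bar z)^2.
$$
This implies (8), and $\bar z=z^0$ gives (9). ∎

**Remark (tightness).** The dependence of (9) on $B$ and $N$ is optimal. For $b\ge1$, the method $z^0\mapsto z^0+b(H_k(z^0)-z^0)$ is $(1+3b)$-safe. On $\min\{x:x\ge0\}$ with $x^0$ large, the initial residual is $1$ and this method moves exactly $bk$.

**Remark (adaptive selection).** Inequality (9) holds for all $B$-safe methods at once. It therefore also binds a solver that uses reductions only to choose among their outputs. This includes adaptive restarts with fixed step sizes, and hedging in the sense of [5] among variants that are safe for common weights.

## 3 Instance-Wise Optimality of Restarted Halpern PDHG

We now combine Theorem 2 with Proposition 1. Throughout this section and the next, $B\ge1$.

### 3.1 Optimality on every instance

For a QP in $\mathcal C$ and a radius $\rho>0$, define the sharpness constant
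$$
\alpha(\rho)=\min\Big\{1,\ \inf_{0<\operatorname{dist}(z)\le\rho}\frac{\operatorname{res}(z)}{\operatorname{dist}(z)}\Big\}.
$$
It is the counterpart, in the norms (3), of the constant in [1]. Since $F$ is polyhedral, Robinson's theorem [20] bounds $\operatorname{dist}(z)$ by a multiple of $\operatorname{res}(z)$ whenever the latter is small enough. Hence $\alpha(\rho)>0$.

A map $\Phi$ *halves within radius $\rho$* if $\operatorname{dist}(\Phi(z^0))\le\frac12\operatorname{dist}(z^0)$ whenever $\operatorname{dist}(z^0)\le\rho$.

**Theorem 3.** *Fix any QP in $\mathcal C$ and any $\rho>0$.*

*(a) If a $B$-safe reduction-free method with $N$ iterations halves within radius $\rho$, then*
$$
N+1\ge\frac1{22B\,\alpha(\rho)}.
$$

*(b) The window $H_k$ halves within radius $\rho$ for every $k\ge4/\alpha(\rho)$.*

*In particular, under the hypothesis of (a), $H_k$ halves within radius $\rho$ for $k=\lceil88B(N+1)\rceil$.*

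*Proof.* (a) Halving the distance requires moving at least $\operatorname{dist}(z^0)/2$. By (9), $\operatorname{dist}(z^0)\le22B(N+1)\operatorname{res}(z^0)$ whenever $\operatorname{dist}(z^0)\le\rho$.

(b) We first show that $\operatorname{dist}(z)>\rho$ implies $\operatorname{res}(z)\ge\alpha(\rho)\rho$. Assume the residual is finite and let $z_\lambda=(I+\lambda F)^{-1}z$. This path is continuous in $\lambda>0$. It tends to $z$ as $\lambda\to0$ and to a zero of $F$ as $\lambda\to\infty$, and it satisfies
$$
\operatorname{res}(z_\lambda)\le\|z-z_\lambda\|/\lambda\le\operatorname{res}(z);
$$
see [21, Chapter 23]. Some $z_\lambda$ has distance exactly $\rho$, which proves the assertion.

Thus $\operatorname{res}(z)\ge\alpha(\rho)\min\{\rho,\operatorname{dist}(z)\}$ for all $z$. Proposition 1(b) gives $\operatorname{res}(H_k(z^0))\le\alpha(\rho)\operatorname{dist}(z^0)/2$, and (b) follows. ∎

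The theorem also quantifies the effect of weakening the guarantee. Suppose a method has residual $O(N^{-p})\operatorname{dist}(z^0)$ throughout $\mathcal C$, where $0\le p\le1$. Then $B=O(N^{1-p})$, so halving takes $\Omega(\alpha(\rho)^{-1/(2-p)})$ iterations on every instance. Even a method that merely keeps its residual bounded in this sense gains at most a square root.

### 3.2 Optimality from every starting point

Theorem 3 uses the worst starting point in a neighborhood. The next result compares the methods from one prescribed point.

**Theorem 4.** *Fix any QP in $\mathcal C$ and any $z^0$ with finite residual. Suppose a $B$-safe reduction-free method with $N$ iterations achieves*
$$
\operatorname{dist}(\Phi(z^0))\le\tfrac12\operatorname{dist}(z^0)\qquad\text{or}\qquad\operatorname{res}(\Phi(z^0))\le\tfrac16\operatorname{res}(z^0).
$$
*Then $\operatorname{res}(H_k(z^0))\le\frac12\operatorname{res}(z^0)$ for every $k\ge1+132B(N+1)$.*

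*Proof.* In the first case, (9) gives $\operatorname{dist}(z^0)\le22B(N+1)\operatorname{res}(z^0)$, and Proposition 1(b) applies. In the second case, Proposition 1(c) with $\bar z=\Phi(z^0)$ and (9) give
$$
\operatorname{res}(H_k(z^0))\le\Big(\frac13+\frac{22B(N+1)}{k-1}\Big)\operatorname{res}(z^0)\le\frac12\operatorname{res}(z^0).\qquad∎
$$

So if a window of length $k$ fails to halve the residual, every safe method started at the same anchor needs $\Omega(k/B)$ iterations to make either kind of progress.

### 3.3 Methods without an auxiliary variable

The norms (3) involve $w$, which might seem to favor the splitting of [1]. We therefore also consider methods that take and return only $u=(x,y)$. This matters only for the general family, which we fix here.

Let $\operatorname{res}_0(u)=\operatorname{res}(x,x,y)$, and let $\operatorname{dist}_0(u)$ be the Euclidean distance to the KKT set. A reduction-free *primal–dual method* is $B$-safe if (7) holds with $\operatorname{res}_0$ and the Euclidean norm of $u$. We first bound the loss in sharpness caused by introducing $w$.

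**Lemma 5.** *Let $\lambda>0$, and suppose $\operatorname{dist}_0(u)\le\lambda\operatorname{res}_0(u)$ whenever $\operatorname{dist}_0(u)\le\rho$. Then*
$$
\operatorname{dist}(z)\le\Big(2\lambda+\frac3{2\beta}\Big)\operatorname{res}(z)\qquad\text{whenever }\operatorname{dist}(z)\le\rho.
$$

*Proof.* Let $z=(x,w,y)$ and $u=(x,y)$. Assume $r=\operatorname{res}(z)$ is finite, and let $(g,h)$ attain the minimum in (3). Let $F_0$ be the KKT operator of (1). Then $(g-Q(w-x),h)\in F_0(u)$, and $F_0$ remains monotone after subtracting $(Qx,0)$.

Put $\tilde u=(I+\lambda F_0)^{-1}u$ and $d=\|u-\tilde u\|$. We have $\operatorname{dist}_0(\tilde u)\le\operatorname{dist}_0(u)\le\rho$ and $\operatorname{res}_0(\tilde u)\le d/\lambda$. The hypothesis gives $\operatorname{dist}_0(u)\le2d$. Monotonicity between $u$ and $\tilde u$ gives
$$
\frac{d^2}\lambda\le rd+\|w-x\|_Q\|x-\tilde x\|_Q-\|x-\tilde x\|_Q^2\le rd+\frac{r^2}{4\beta}.
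$$
Hence $d\le(\lambda+\frac1{4\beta})r$.

Let $(x^\star,y^\star)$ be the KKT pair nearest to $u$, and let $E=\|z-(x^\star,x^\star,y^\star)\|$. Strong convexity of $\psi$ in its first block gives $\|w-x^\star\|_Q^2\le rE$. Therefore $E^2\le4d^2+rE/\beta$, so $E\le2d+r/\beta$. ∎

**Theorem 6.** *Let $\Phi$ be a $B$-safe reduction-free primal–dual method with $N$ iterations. Suppose that on a given QP in $\mathcal C$, it halves $\operatorname{dist}_0$ from every $u^0$ with $\operatorname{dist}_0(u^0)\le\rho$. Then*
$$
\frac1{\alpha(\rho)}\le44B(N+1)+\frac3{2\beta}.
$$
*If moreover $(N+1)\operatorname{res}_0(\Phi(u^0))\le B\operatorname{dist}_0(u^0)$ throughout $\mathcal C$, then $1/\alpha(\rho)\le55B(N+1)$. In that case $H_k$ halves within radius $\rho$ for $k=\lceil220B(N+1)\rceil$.*

*Proof.* Regard $\Phi$ as returning $w=x$, and repeat the proof of Theorem 2 with $\bar z=z^0=(x^0,x^0,y^0)$. Inequality (12) and both lower bounds in Step 5 remain valid when the $w$-terms are deleted from the distances. Thus
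$$
\|\Phi(u^0)-u^0\|\le11B(N+1)\operatorname{res}_0(u^0). \tag{14}
$$
Lemma 5 then applies with $\lambda=22B(N+1)$, which proves the first claim.

For the second claim, we show that the residual guarantee forces $1/\beta\le4\sqrt3B\nu$. This is a version of the classical bound for quadratics [8]. Keep $\nu,J,D$ as before, and consider the member of $\mathcal C$ with scalar variables
$$
\min\ \frac1{2\beta}\|Dx\|^2\quad\text{s.t.}\quad x_0=x_J=s,\qquad s\in\{-1,1\}.
$$
Start the interior variables at zero and the end variables at $s$. The initial distance is at most $\sqrt{3\nu}$.

As in Step 4, the output has $x_\nu=x_{\nu+1}=q$, where $q$ does not depend on $s$. Choose $s$ with $|s-q|\ge1$. The output has finite residual, so $x_0=s$. Its second differences $\chi_t=x_{t-1}-2x_t+x_{t+1}$ satisfy $\sum_{t=1}^\nu t\chi_t=s-q$. Hence $\|\chi\|\ge\nu^{-3/2}$.

The residual at an interior variable is $-\chi_t/(4\beta)$. The guarantee therefore gives
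$$
\frac{\nu^{-3/2}}{4\beta}\le\frac{B\sqrt{3\nu}}\nu,
$$
as required. Since $44+6\sqrt3<55$, the remaining claims follow from the first claim and Theorem 3(b). ∎

### 3.4 Primal and quadratic weights

Theorem 3 leaves the choice of $(\tau,\beta,\sigma)$ open. We now return to the original variables and call a triple *admissible* if it satisfies (2). The quadratic weight of [1] is $\delta=\sqrt{\beta/\sigma}$. Write $\alpha_{\mathrm{loc}}=\lim_{\rho\downarrow0}\alpha(\rho)$. All matrix norms below are spectral norms.

**Proposition 7.** *Consider a general QP with a KKT point and with $Q,A\ne0$.*

*(a) For every admissible triple, there is an admissible triple with $\delta=\|A\|/\sqrt{\|Q\|}$ whose $\alpha_{\mathrm{loc}}$ is at least $1/\sqrt2$ times as large.*

*(b) Suppose $X=\mathbb R^n$, $S$ is a single point, and*
$$
\begin{pmatrix}Q&A^\top\\A&0\end{pmatrix}^{-1}=\begin{pmatrix}G_{11}&G_{12}\\G_{12}^\top&G_{22}\end{pmatrix}
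$$
*exists. Put*
$$
\kappa=\|A\|\|G_{12}\|+\sqrt{\|G_{11}\|\big(\|Q\|+\|A\|^2\|G_{22}\|\big)}.
$$
*Then $\alpha$ does not depend on $\rho$, and the infimum of $1/\alpha$ over admissible triples lies in $[\kappa/3,\,6\kappa]$.*

*Proof.* Admissibility implies $\tau\beta\|Q\|\le1$ and $\tau\sigma\|A\|^2\le1$.

(a) The triple
$$
\frac1{\sqrt2}\Big(\tau,\ \frac1{\tau\|Q\|},\ \frac1{\tau\|A\|^2}\Big)
$$
is admissible and has the stated $\delta$. Each entry is at least $1/\sqrt2$ times the original entry. By (3), the ratio $\operatorname{res}/\operatorname{dist}$ drops by a factor of at most $\sqrt2$ at every point. The two distances are equivalent, so the claim follows as $\rho\downarrow0$.

(b) The operator $F$ is affine, so $\rho$ plays no role. Translate the KKT point to zero. With $d=w-x$,
$$
x=G_{11}(g-Qd)+G_{12}h,\qquad-y=G_{12}^\top(g-Qd)+G_{22}h.
$$
Take one of $g,d,h$ nonzero at a time, and use $G_{11}QG_{11}=G_{11}$. This gives
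$$
\frac1\alpha\ge\max\Big\{\frac{\|G_{11}\|}\tau,\ \frac{\|G_{22}\|}\sigma,\ \frac{\|G_{12}\|}{\sqrt{\tau\sigma}},\ \sqrt{\frac{\|G_{11}\|}{\tau\beta}}\Big\}.
$$
The geometric mean of the first two terms is at least $\|A\|\sqrt{\|G_{11}\|\|G_{22}\|}$. The last two terms are at least $\|A\|\|G_{12}\|$ and $\sqrt{\|Q\|\|G_{11}\|}$. These three quantities sum to at least $\kappa$, so $1/\alpha\ge\kappa/3$.

Conversely, choose $1/\beta=2\tau\|Q\|$ and $1/\sigma=2\tau\|A\|^2$. After rescaling, Lemma 5 applies with
$$
\lambda=\frac{\|G_{11}\|}\tau+\frac{\|G_{22}\|}\sigma+\frac{\|G_{12}\|}{\sqrt{\tau\sigma}}.
$$
It bounds $\operatorname{dist}/\operatorname{res}$ by
$$
\frac{2\|G_{11}\|}\tau+4\tau\big(\|Q\|+\|A\|^2\|G_{22}\|\big)+2\sqrt2\,\|A\|\|G_{12}\|.
$$
The infimum over $\tau$ is at most $6\kappa$. Finally, $AG_{12}=I$ gives $\kappa\ge1$, so the cap $\alpha\le1$ does not affect the bound. ∎

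For each QP in (b), every $B$-safe method needs $\Omega(\kappa/B)$ iterations to halve the distance, whichever admissible weights define its guarantee. A suitably weighted window needs $O(\kappa)$.

## 4 Diagonal quadratic objectives

The chain (10) is a diagonal QP whenever (1) is, and an LP whenever (1) is. Theorems 2–4 therefore apply to methods that are safe only on those families. We use this to exhibit a small hard instance.

For $0<\mu,s\le1$, consider
$$
\min\ \tfrac12\big(\mu x_1^2+\mu x_2^2+x_3^2\big)\quad\text{s.t.}\quad
\begin{pmatrix}1&1&1\\1&1&1+s\end{pmatrix}x=0. \tag{15}
$$
Its only KKT point is zero. The Hessian may be assigned to either $Q$ or $\Lambda$. Diagonal preconditioning amounts to using separate weights $\tau_j$ and $\sigma_i$ in (3).

**Proposition 8.** *For every $\beta$ and every diagonal rescaling that places (15) in $\mathcal C$, we have $\alpha(\rho)\le s\sqrt\mu$ for all $\rho>0$. Hence a $B$-safe reduction-free method that halves within radius $\rho$ has*
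$$
N+1\ge\frac1{22B\,s\sqrt\mu}.
$$

*Proof.* The scaled constraint matrix has norm at most one, and every entry of $A$ is at least one. Therefore $\tau_j\sigma_i\le1$ for all $i,j$.

At $x=w=(1,-1,0)$ and $y=0$, we have $g=\mu x$ and $h=0$. Thus
$$
\operatorname{res}/\operatorname{dist}\le\mu\sqrt{\tau_1\tau_2}\le\mu/\sigma_2.
$$
Next take $x=w=s(-\frac12,-\frac12,1)$, $y_2=1+\mu/2$ and $y_1=-y_2-\mu s/2$. Here $g=0$ and $h=(0,s^2)$, so
$$
\operatorname{res}/\operatorname{dist}\le\sigma_2s^2.
$$
The smaller of the two ratios is at most $s\sqrt\mu$. Both points can be scaled into any radius, and Theorem 3(a) applies. ∎

The Hessian of (15) has condition number $1/\mu$, and $A$ has condition number $\Theta(1/s)$. The product $1/(s\sqrt\mu)$ is the one in the high-dimensional bounds of [11, 12]. For safe reduction-free methods, it already occurs with three variables and survives every diagonal preconditioner.

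The example also shows that both hypotheses of Theorem 2 are needed.

**The guarantee is needed.** The method that always returns zero is reduction-free and solves (15) at once. It is not safe.

**The absence of reductions is needed.** Consider the method that returns zero if $\operatorname{res}(0)=0$ and returns $H_1(z^0)$ otherwise. It satisfies (7) with $N=2$ and $B=6$, and it solves (15) at once. Its only reduction is the conjunction of one bit from each variable and row.

## 5 Conclusion

A worst-case guarantee limits the speed of a deterministic reduction-free method on every QP and from every starting point. For fixed weights, the restart window of cuPDQPx halves the distance to the solution set within a factor $O(B)$ of the time needed by any $B$-safe competitor, instance by instance. Within this class, additional auxiliary variables, momentum, batching and nonlinear coordinatewise rules can improve only that factor.

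A larger gain requires different weights or preconditioning, a weaker guarantee, or operations outside the model, such as global reductions. The analysis does not cover the full solver with adaptive weights, or independent random sampling of coordinates. The absolute constants have not been optimized.
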